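# A Short Proof That Adversarial Data Augmentation Takes Regularized Newton Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the theorem of Volpi et al. that an adversarially augmented example lies, in feature space, near a Tikhonov regularized Newton step. We give a short proof by comparing both points with the exact maximizer of the penalized loss. The proof uses only calculus and needs no auxiliary lemma. It gives a sharper two-term bound, and it recovers the original inequality with its stated constants, which the original argument does not quite deliver. For softmax losses, we also correct a factor of two in the accompanying regularization bound.

## 1 Introduction

A model trained on one population is often deployed on others, from which no data were available during training. Volpi et al. [12] address this by enlarging the training set with adversarial examples. Each new example approximately solves

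$$
\underset{z\in\mathbb R^p}{\text{maximize}}\quad \ell(\theta;(z,y_0))-\frac{\gamma}{2}\|z-z_0\|_2^2. \tag{1}
$$

Here $\theta$ is the current model, $\ell$ is the loss, $z_0$ and $y_0$ are the feature vector and label of a training example, and $\gamma$ is a penalty parameter. Their main theorem [12, Theorem 1] bounds the distance from any $\epsilon$-maximizer of (1) to a Tikhonov regularized Newton step [5, 6] taken from $z_0$.

In this work, we prove that theorem by passing through the exact maximizer of (1). Strong concavity keeps every $\epsilon$-maximizer close to this point. The Newton step is close to it as well, as one sees by subtracting the equations that define the two. The triangle inequality then gives a two-term bound, and squaring it gives the bound of [12].

We recall the setting in Section 2 and state the results in Section 3. Section 4 tests the constants on one-dimensional examples. The entire proof of the main theorem is in Appendix A.1.

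### Related work

The only earlier proof we know is the original one [12, Appendices A.1 and A.2]. It compares the values of (1) with those of a quadratic model, using a Taylor bound of Nesterov and Polyak [9, Lemma 1]. The resulting error depends on the location of the $\epsilon$-maximizer. A separate lemma therefore locates that point, by introducing a second, linearized model and applying a stability theorem of Bonnans and Shapiro [2, Proposition 4.32]. The last step cubes a sum term by term, which is invalid (Section 4.1), and the direct repair multiplies two terms of the bound by four. Our proof dispenses with the two model problems, the localization lemma and the stability theorem. It needs the Newton remainder only at the exact maximizer, whose location can be read from its first-order condition.

The tools we use are classical. Strong concavity of the penalized loss is the basis of the *adversarial training* method of Sinha et al. [11]. Subtracting the Newton equation from the first-order condition is the textbook proof of quadratic convergence for *Newton's method* [8, Section 1.2; 10, Theorem 3.5]. Reading a regularized Newton step as an ordinary Newton step on a penalized objective is standard in work on *proximal point methods* [1, 7], including the recent nonconvex analysis of He and Zhang [4]. Our contribution is to show that these tools suffice for the theorem of [12], with its constants, for every $\epsilon\ge0$ and over the whole stated range of $\gamma$.

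Gao et al. [3] relate Wasserstein robustness to gradient regularization in general. For the softmax result, we follow the argument of [12, Appendix A.3] and shorten it with the standard formula for the softmax Hessian as a covariance matrix.

## 2 Method

We use the notation of [12]. A model $\theta=(\theta_c,\theta_f)$ consists of a feature map $g(\theta_f;\cdot):\mathcal X\to\mathbb R^p$ and a final layer $\theta_c$. The loss depends on an input $x$ only through $z=g(\theta_f;x)$, so we write $\ell(\theta;(x,y))$ and $\ell(\theta;(z,y))$ interchangeably.

**Adversarial examples.** The robust surrogate loss at a labeled example $(x_0,y_0)$ is

$$
\phi_\gamma(\theta;(x_0,y_0)):=\sup_{x\in\mathcal X}\Big\{\ell(\theta;(x,y_0))-\frac\gamma2\|g(\theta_f;x)-g(\theta_f;x_0)\|_2^2\Big\}. \tag{2}
$$

For $\epsilon\ge0$, let $x^\star_\epsilon$ be any input whose objective value is within $\epsilon$ of this supremum. The method of [12] alternates between adding such inputs to the dataset and updating $\theta$. When $\operatorname{Im}(g(\theta_f;\cdot))=\mathbb R^p$, problems (1) and (2) have the same value for $z_0:=g(\theta_f;x_0)$, and $g(\theta_f;x^\star_\epsilon)$ is an $\epsilon$-maximizer of (1).

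**The Newton step.** The point with which we compare the adversarial example is

$$
\widehat g_{\rm newton}(\theta_f;x_0):=z_0+\frac1\gamma\Big(I-\frac1\gamma\nabla_{zz}\ell(\theta;(z_0,y_0))\Big)^{-1}\nabla_z\ell(\theta;(z_0,y_0)). \tag{3}
$$

## 3 Theoretical Results

We first describe where the approximate maximizers of (2) lie, which is the main theorem. We then estimate the value of (2) for softmax losses.

### 3.1 Adaptive Data Augmentation

Fix $\theta$, $x_0$ and $y_0$. The two assumptions are those of [12].

**Assumption 1.** *The function $z\mapsto\ell(\theta;(z,y_0))$ is $L_0$-Lipschitz on $\mathbb R^p$ and its gradient is $L_1$-Lipschitz, in the Euclidean norm, where $L_0,L_1>0$.*

**Assumption 2.** *The Hessian of this function is $L_2$-Lipschitz from the Euclidean norm to the operator norm, where $L_2>0$.*

Inequality (5) below is Theorem 1 of [12], and (4) is the sharper bound that we obtain on the way. The proof is in Appendix A.1.

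**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, that $\operatorname{Im}(g(\theta_f;\cdot))=\mathbb R^p$, and that $\gamma>L_1$. Then*

$$
\|g(\theta_f;x^\star_\epsilon)-\widehat g_{\rm newton}(\theta_f;x_0)\|_2\le\sqrt{\frac{2\epsilon}{\gamma-L_1}}+\frac{L_2L_0^2}{2\gamma^2(\gamma-L_1)} \tag{4}
$$

*and*

$$
\|g(\theta_f;x^\star_\epsilon)-\widehat g_{\rm newton}(\theta_f;x_0)\|_2^2\le\frac{2\epsilon}{\gamma-L_1}+\frac{L_2}{3(\gamma-L_1)}\left\{\Big(\frac{5L_0}{\gamma}\Big)^3+\Big(\frac{L_0}{\gamma-L_1}\Big)^3+\Big(\frac{2\epsilon}{\gamma}\Big)^{3/2}\right\}. \tag{5}
$$

For a fixed loss and large $\gamma$, the bound (4) is $O(\sqrt{\epsilon/\gamma}+\gamma^{-3})$. The rate given in [12, Eq. (10)] is $O(\sqrt{\epsilon/\gamma}+\gamma^{-2})$.

### 3.2 Data-Dependent Regularization

Now let $\ell(\theta;(x,y))=-\log p_y(\theta,x)$ be the $m$-class softmax loss, where the probabilities $p_j(\theta,x)$ are proportional to $\exp(\theta_{c,j}^\top g(\theta_f;x))$. Put

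$$
R:=\Big\|\theta_{c,y}-\sum_{j=1}^m p_j(\theta,x)\theta_{c,j}\Big\|_2^2,\qquad B:=\max_{1\le j\le m}\|\theta_{c,j}\|_2^2 .
$$

The next result is independent of Theorem 1 and is proved in Appendix A.2.

**Theorem 2.** *Suppose that $\operatorname{Im}(g(\theta_f;\cdot))=\mathbb R^p$ and $\gamma>B$. Then*

$$
\frac{R}{2\gamma}\le\phi_\gamma(\theta;(x,y))-\ell(\theta;(x,y))\le\frac{R}{2(\gamma-B)}. \tag{6}
$$

Theorem 2 of [12] asserts the lower bound $R/(\gamma+L(\theta))$ and the upper bound $R/(\gamma-L(\theta))$ whenever

$$
\gamma>L(\theta):=2\max_{j'}\|\theta_{c,j'}\|_2\sum_j\|\theta_{c,j}\|_2 .
$$

Since $L(\theta)\ge2B$, that upper bound follows from (6). That lower bound is false as printed (Section 4.2), because a factor $1/2$ in the calculation of [12, Appendix A.3] is missing from the statement. With the factor restored on both sides, both bounds follow from (6).

## 4 Examples

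In each example, $\mathcal X=\mathbb R$, the feature map is the identity, and the training input is $0$. We write $f(z)$ for the loss at $z$.

### 4.1 Results on Data Augmentation

Fix $L_0>0$ and $\gamma>0$, and let $a=L_0/\gamma$. The first two examples show that neither term of (4) can be multiplied by a universal constant smaller than one.

**The optimization term.** The loss $f(z)=L_0z$ satisfies the assumptions with arbitrarily small $L_1$ and $L_2$. The objective (1) is a constant minus $\frac\gamma2(z-a)^2$. Hence the Newton step is $a$, and $a+\sqrt{2\epsilon/\gamma}$ is an $\epsilon$-maximizer. Their distance is the limit of the right side of (4) as $L_1,L_2\to0$.

**The Newton term.** For any $L_1\in(0,\gamma)$, choose $f$ with

$$
f'(z)=L_0-L_1\int_z^\infty\max\{1-|t|/a,\,0\}\,dt .
$$

Then $0<f'\le L_0$ and $0\le f''\le L_1$, and $f''$ is Lipschitz with constant $L_2=L_1/a$. The exact maximizer is $a$, because $f'(a)=\gamma a$. The Newton step is

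$$
\frac{L_0-L_1a/2}{\gamma-L_1}=a+\frac{L_2a^2}{2(\gamma-L_1)},
$$

so (4) is an equality at $\epsilon=0$.

**The last step of the original proof.** Write $e=\sqrt{2\epsilon/\gamma}$. The localization lemma of [12] gives $\|z^\star_\epsilon-z_0\|_2\le5a+e$ for an $\epsilon$-maximizer $z^\star_\epsilon$ of (1). The proof there then bounds the cube of this distance by $(5a)^3+e^3$. For the linear loss above, with $e=6a$ and $z^\star_\epsilon=7a$, this would say $343a^3\le341a^3$. Theorem 1 shows that the conclusion (5) is nevertheless correct.

### 4.2 Results on Regularization

Take two classes with $\theta_{c,1}=1$ and $\theta_{c,2}=-1$, and let $y=1$. Then $R=B=1$ and $L(\theta)=4$. At $\gamma=10$, inequality (6) gives $\phi_\gamma-\ell\le1/18$, whereas the lower bound printed in [12] is $1/14$.

## 5 Conclusions and Future Work

The Newton-step description of adversarial data augmentation follows from strong concavity and the first-order condition at the exact maximizer. This gives the theorem of [12] in full, together with a better rate. Like the original statement, ours assumes that the feature map is onto. It would be useful to have a counterpart for feature maps with restricted range, where the maximizer may lie on the boundary and the Newton step must be constrained accordingly.

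## A Proofs

### A.1 Proof of Theorem 1

Translate the feature space so that $z_0=0$, and write

$$
f(z):=\ell(\theta;(z,y_0)),\qquad H:=\nabla^2f(0),\qquad \mu:=\gamma-L_1,
$$

$$
u:=g(\theta_f;x^\star_\epsilon),\qquad v:=\widehat g_{\rm newton}(\theta_f;x_0).
$$

By Assumption 1, the objective $h(z):=f(z)-\frac\gamma2\|z\|_2^2$ satisfies $\nabla^2h\preceq-\mu I$. It therefore has a maximizer $w$, and Taylor's theorem at $w$ gives $\frac\mu2\|u-w\|_2^2\le h(w)-h(u)$. The right side is at most $\epsilon$ because the feature map is onto, so

$$
\|u-w\|_2\le s:=\sqrt{2\epsilon/\mu}.
$$

The condition $\nabla h(w)=0$ and the definition (3) read

$$
\gamma w=\nabla f(w),\qquad(\gamma I-H)v=\nabla f(0). \tag{7}
$$

Since $\|\nabla f\|_2\le L_0$ and $\gamma I-H\succeq\mu I$, they give $\|w\|_2\le a:=L_0/\gamma$ and $\|v\|_2\le b:=L_0/\mu$. Subtracting the equations (7), we get

$$
(\gamma I-H)(w-v)=\nabla f(w)-\nabla f(0)-Hw=\int_0^1\big(\nabla^2f(tw)-H\big)w\,dt .
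$$

By Assumption 2, the integral has norm at most $L_2a^2/2$. Hence

$$
d:=\|w-v\|_2\le\frac{L_2a^2}{2\mu},
$$

and the triangle inequality $\|u-v\|_2\le s+d$ proves (4).

To obtain (5), we square and also use $d\le a+b$:

$$
\|u-v\|_2^2\le s^2+2d(s+d)\le\frac{2\epsilon}{\mu}+\frac{L_2}{\mu}\,a^2(s+a+b). \tag{8}
$$

Let $M:=\max\{5a,\,b,\,\sqrt{2\epsilon/\gamma}\}$. Then $a\le M/5$ and $as=\sqrt{ab}\,\sqrt{2\epsilon/\gamma}\le M^2$, so

$$
a^2(s+a+b)\le\Big(\frac15+\frac1{125}+\frac1{25}\Big)M^3\le\frac{M^3}{3}.
$$

Since $M^3$ is one of the three nonnegative terms in the braces of (5), inequality (8) implies (5). $\square$

### A.2 Proof of Theorem 2

Let $z=g(\theta_f;x)$ and

$$
f(\delta):=\ell(\theta;(z+\delta,y))=\log\sum_{j=1}^m\exp\big(\theta_{c,j}^\top(z+\delta)\big)-\theta_{c,y}^\top(z+\delta).
$$

The gradient $q:=\nabla f(0)=\sum_jp_j(\theta,x)\theta_{c,j}-\theta_{c,y}$ satisfies $\|q\|_2^2=R$. For a unit vector $\xi$, the number $\xi^\top\nabla^2f(\delta)\xi$ is the variance of $\xi^\top\theta_{c,J}$, where $J$ follows the softmax distribution at $z+\delta$. This variance lies in $[0,B]$, so Taylor's theorem gives

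$$
q^\top\delta-\frac\gamma2\|\delta\|_2^2\;\le\; f(\delta)-f(0)-\frac\gamma2\|\delta\|_2^2\;\le\; q^\top\delta-\frac{\gamma-B}{2}\|\delta\|_2^2 .
$$

Take suprema over $\delta\in\mathbb R^p$. Since the feature map is onto, the middle expression gives $\phi_\gamma(\theta;(x,y))-\ell(\theta;(x,y))$. The outer expressions give $R/(2\gamma)$ and $R/(2(\gamma-B))$, which proves (6). $\square$
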